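# A Short Proof That the Bayes Strategy for Roulette Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

Key words and phrases: Roulette, Kelly betting, Bayes strategy, Dirichlet prior, expected log return.

**Abstract**

For independent spins of a wheel with fixed, positive, unknown cell probabilities, Klotz proved that the expected log return of the Bayes strategy for a Dirichlet prior tends to the best value attainable when the probabilities are known. We prove this with one derivative and the variance of a binomial count. The Bayes log return on play $n$ is $O(\ln n)$ whatever has happened before, while the mean absolute error of the estimated probabilities is $O(n^{-1/2})$. The expected loss is at most the product of the two.

## 1 Introduction and Notation.

Suppose that a gambler must learn the bias of a roulette wheel while betting on it. Kelly (1956) found the bets that maximize expected log capital when the cell probabilities are known. Klotz [8, Theorem 1] showed that the Bayes strategy for a Dirichlet prior does as well in the limit. His proof takes almost sure convergence from the strong law and the continuity of Kelly's solution. Since the logarithm is unbounded, the passage to expectations then calls on a binomial tail estimate, dominated convergence and Pratt's theorem.

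A shorter route comes from information theory. Barron and Cover (1988) bound the cost of betting on wrong probabilities by a relative entropy, using the first order condition for an optimal bet and Jensen's inequality. Despons, Peliti and Lacoste (2022) study Bayes betting at fair odds, where the cost equals that entropy. On this route one must still show that the expected relative entropy of the estimate tends to zero, which is exactly Klotz's Lemma 2. For the uniform prior it is known to be $O(1/n)$ (see for example Mourtada and Gaïffas (2022), Proposition 1).

The proof below does without that lemma. It uses no tail estimate, inverse moment, relative entropy or interchange of limit and expectation, and no formula for the optimal bet.

We keep Klotz's model. The wheel has $K$ cells with probabilities $\boldsymbol p=(p_1,\ldots,p_K)$, and the spins are independent. Let $X_{nk}$ be 1 if spin $n$ ends in cell $k$ and 0 otherwise. A winning dollar on cell $k$ earns $M_k\ge0$ dollars. A *bet* is a probability vector $\boldsymbol\gamma=(\gamma_0,\gamma_1,\ldots,\gamma_K)$, where $\gamma_0$ is the fraction of capital held back and $\gamma_k$ is the fraction staked on cell $k$. If cell $k$ comes up, the capital is multiplied by

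$$W_k(\boldsymbol\gamma)=\gamma_0+(M_k+1)\gamma_k .$$

A *strategy* chooses each bet $\boldsymbol\gamma_n$ as a function of the first $n-1$ spins. From initial capital $C_0>0$ it produces capital $C_n$ with

$$\ln C_n=\ln C_0+\sum_{i=1}^n\sum_{k=1}^K X_{ik}\ln W_k(\boldsymbol\gamma_i), \tag{1}$$

where $\ln0=-\infty$ and $0\ln 0=0$.

Sections 2 and 3 define the optimal return and the Bayes strategy. Section 4 contains the proof.

## 2 Optimal Bets for Known $(p_1,\ldots,p_K)$.

For a probability vector $\boldsymbol q=(q_1,\ldots,q_K)$ put

$$\phi(\boldsymbol q,\boldsymbol\gamma)=\sum_{k=1}^K q_k\ln W_k(\boldsymbol\gamma),\qquad \phi^*(\boldsymbol q)=\max_{\boldsymbol\gamma}\phi(\boldsymbol q,\boldsymbol\gamma).$$

The maximum is attained because $e^{\phi}$ is continuous on the compact set of bets. We call any maximizer *optimal for* $\boldsymbol q$. Staking nothing gives $\phi=0$, so $\phi^*(\boldsymbol q)\ge0$. Hence, if all $q_k>0$, an optimal bet has all $W_k>0$.

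Equations (9) and (10) of Klotz express a maximizer and this maximum in Kelly's closed form, for which Long (2026) gives a short derivation. We need only the definitions above.

## 3 The Bayes Strategy for Unknown $(p_1,\ldots,p_K)$.

Take a Dirichlet prior with parameters $\alpha_1,\ldots,\alpha_K>0$ and sum $\alpha_+$. Given the first $n-1$ spins, the predictive probability of cell $k$ is the posterior mean

$$\hat p_{nk}=\frac{S_{nk}+\alpha_k}{n-1+\alpha_+},\qquad S_{nk}=\sum_{i=1}^{n-1}X_{ik}. \tag{2}$$

By (1), the expected log capital averaged over the prior is $\ln C_0$ plus the sum of the expectations of $\phi(\hat{\boldsymbol p}_i,\boldsymbol\gamma_i)$ for $i\le n$. Each term can be maximized separately after each history. Thus a *Bayes strategy* is one whose bet $\hat{\boldsymbol\gamma}_n$ is always optimal for $\hat{\boldsymbol p}_n$. Ties may be broken in any way.

## 4 Large Sample Optimality.

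From now on $E$ denotes expectation under the fixed true $\boldsymbol p$, and $C_n$ is the capital of a Bayes strategy. Since spin $n$ is independent of $\hat{\boldsymbol\gamma}_n$, the expected log return on that play is

$$\psi_n=E\ln(C_n/C_{n-1})=E\,\phi(\boldsymbol p,\hat{\boldsymbol\gamma}_n). \tag{3}$$

We first limit how much an optimal bet can lose.

**Lemma 1** *If all $q_k>0$ and $\boldsymbol\gamma$ is optimal for $\boldsymbol q$, then $q_k\le W_k(\boldsymbol\gamma)\le M_k+1$ for every $k$.*

Proof. The upper bound holds for any bet. For the lower bound, withdraw a fraction $t\in[0,1]$ of every stake. This turns $W_k=W_k(\boldsymbol\gamma)>0$ into $(1-t)W_k+t$ and cannot increase $\phi$. Therefore

$$0\ge\frac{d}{dt}\sum_{k=1}^K q_k\ln\big((1-t)W_k+t\big)\bigg|_{t=0}=\sum_{k=1}^K\frac{q_k}{W_k}-1,$$

so each of the positive terms $q_k/W_k$ is at most 1. ∎

The last display is one case of the familiar Kuhn–Tucker condition for log-optimal investment (see for example Algoet and Cover (1988)). Klotz's Lemma 1 reads a similar bound off the closed form.

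Next we bound the estimation error.

**Lemma 2** *For every $n\ge1$ and every $k$,*

$$E|\hat p_{nk}-p_k|\le\frac{\sqrt n+\alpha_+}{n-1+\alpha_+}.$$

Proof. By (2),

$$(n-1+\alpha_+)(\hat p_{nk}-p_k)=(S_{nk}-ES_{nk})+(\alpha_k-\alpha_+p_k).$$

The first term on the right has mean square $(n-1)p_k(1-p_k)\le n$, hence mean absolute value at most $\sqrt n$. The second lies in $[-\alpha_+,\alpha_+]$. ∎

Multiplying the two bounds gives Klotz's theorem, with a rate.

**Theorem 1** *Fix $\boldsymbol p$ with all $p_k>0$, payoffs $M_k\ge0$ and Dirichlet parameters $\alpha_k>0$. For every Bayes strategy, as $n\to\infty$,*

$$0\le\phi^*(\boldsymbol p)-\psi_n=O\Big(\frac{\ln n}{\sqrt n}\Big)\qquad\text{and}\qquad \frac1n E\ln C_n\to\phi^*(\boldsymbol p).$$

Proof. Let $\boldsymbol\gamma^*$ be optimal for $\boldsymbol p$ and put

$$d_{nk}=\ln W_k(\hat{\boldsymbol\gamma}_n)-\ln W_k(\boldsymbol\gamma^*).$$

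By Lemma 1 and (2), $W_k(\hat{\boldsymbol\gamma}_n)$ lies between $\alpha_k/(n-1+\alpha_+)$ and $M_k+1$, while $W_k(\boldsymbol\gamma^*)$ is a positive constant. So there is a nonrandom $c$ such that, for all $n$ and $k$ and every history,

$$|d_{nk}|\le c+\ln n. \tag{4}$$

Since $\hat{\boldsymbol\gamma}_n$ is optimal for $\hat{\boldsymbol p}_n$, we have $\sum_k\hat p_{nk}d_{nk}\ge0$. Together with (3), (4) and Lemma 2, this gives

$$0\le\phi^*(\boldsymbol p)-\psi_n=-E\sum_{k=1}^K p_kd_{nk}\le E\sum_{k=1}^K(\hat p_{nk}-p_k)\,d_{nk}\le K(c+\ln n)\,\frac{\sqrt n+\alpha_+}{n-1+\alpha_+}. \tag{5}$$

This is the first assertion. The second follows because, by (1), $n^{-1}E\ln C_n=n^{-1}\ln C_0+n^{-1}\sum_{i=1}^n\psi_i$, and the averages of a convergent sequence have the same limit. ∎

## 5 Conclusions.

The middle inequality in (5) is the standard comparison of an estimated optimum with the true one, familiar for bounded losses (see for example Hannan (1957), or Devroye, Györfi and Lugosi (1996), chapter 8). The bound $\hat p_{nk}\ge\alpha_k/(n-1+\alpha_+)$ already appears in Klotz's proof, where it is applied on a rare event. The simplification comes from applying it to every history and combining it with that comparison. The log return is then bounded up to a factor $\ln n$, which an error of order $n^{-1/2}$ absorbs, so rare histories need no separate treatment.

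We do not claim that the rate in Theorem 1 is sharp. For the uniform prior, the relative entropy bounds cited in section 1 give $O(1/n)$.
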